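\documentclass[12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sine}{\mathrm{Sine}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Pfaffian point processes between $\Sine_2$ and $\Sine_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $S$ be the sine kernel and $IS$ its odd primitive. We determine all
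$(\lambda,\alpha,\beta)$ for which the matrix kernel with rows
$\lambda(S,S')$ and $\lambda(\alpha IS+\frac\beta2\sgn,\,S)$ defines a Pfaffian
point process. All these kernels satisfy the finite-rank relations of Wang and
Xu. Apart from $\Sine_4$, the processes in this family with sublinear number
variance form a segment joining $\Sine_2$ to $\Sine_1$. Inside the segment, the
number of points in a long interval is asymptotically Gaussian, but the scaled
linear statistic of every nonzero real smooth compactly supported function has a
non-Gaussian limit.
\end{abstract}

\maketitle

\section{Introduction}

A locally trace class Hermitian kernel defines a determinantal point process
exactly when its spectrum lies in $[0,1]$; see \cite{So1}. This criterion does
not apply to the Pfaffian kernels of the orthogonal and symplectic ensembles,
whose positivity is inherited from a matrix model. A limit theorem for a class of
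such kernels therefore leaves open which point processes the class contains. We
study this question for the class introduced by Wang and Xu \cite{WX}.

We first fix the notation. Let $a$ be an even function and $b,d$ odd functions on
$\R$, let $\lambda>0$, and put
\[
K(x,y)=\lambda\begin{pmatrix}a(x-y)&d(x-y)\\ b(x-y)&a(x-y)\end{pmatrix},\qquad
Z=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \K=ZK .
\]
We say that $K$ \emph{defines a point process} if some point process on $\R$ has
the correlation functions
\[
\rho_k(x_1,\dots,x_k)=\Pf\big[\K(x_i,x_j)\big]_{i,j=1}^k,\qquad k\geqslant1,
\]
with respect to Lebesgue measure. We write $S_f=\sum_{x}f(x)$ for a linear
statistic, $\#_L$ for the number of points in $I_L=(-L,L)$, and $c_n$ for the
$n$-th cumulant. Schatten norms are denoted by $\|\cdot\|_p$.

The classical examples are built from
\[
S(x)=\frac{\sin\pi x}{\pi x},\qquad IS(x)=\int_0^xS(u)\,du,\qquad
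\eps(x)=\tfrac12\sgn x .
\]
They belong to the family
\begin{equation}\label{family}
K_{\lambda,\alpha,\beta}(x,y)=\lambda
\begin{pmatrix}S(x-y)&S'(x-y)\\ \alpha IS(x-y)+\beta\eps(x-y)&S(x-y)\end{pmatrix}.
\end{equation}
The triples $(\lambda,\alpha,\beta)=(1,1,-1)$, $(1,0,0)$ and $(\frac12,1,0)$ give
$\Sine_1$, $\Sine_2$ and $\Sine_4$.

These three processes satisfy two kinds of central limit theorem (CLT). The first
concerns $\#_L$, whose variance diverges. It goes back to Costin and Lebowitz
\cite{CL}, and was extended to Hermitian determinantal kernels by Soshnikov
\cite{So2} and to a class of finite-rank Pfaffian kernels by Kargin \cite{Kar}.
The second concerns $S_{f_L}$, where $f_L(x)=f(x/L)$ and $f$ is smooth, so that
the variance stays bounded. It holds for the sine process of every Dyson index,
by Lebl\'e \cite{Le} and Lambert \cite{La}. Wang and Xu obtained a CLT of the
first kind from the following property, together with some norm estimates
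\cite[Theorem 1.2]{WX}.

\begin{definition}[\cite{WX}]
Let $A_L,B_L,D_L$ be the operators on $L^2(I_L)$ with kernels $a(x-y)$, $b(x-y)$,
$d(x-y)$. The \emph{finite-rank commutator property} (FRCP) with parameters
$\alpha,\beta\in\mathbb C$ requires that
\begin{equation}\label{frcp}
A_LB_L-B_LA_L\ \text{ and }\ D_LB_L-\alpha A_L^2-\beta A_L\
\text{ have rank bounded in }L,
\end{equation}
and that
\begin{equation}\label{norm}
(\lambda,\alpha+\beta)=(1,0)\quad\text{or}\quad(\lambda,\alpha+\beta)=(\tfrac12,1).
\end{equation}
\end{definition}

The examples in \cite{WX} are $\Sine_1$ and $\Sine_4$. Both have $a=S$, $d=S'$
and $\alpha=1$. If $a=S$, $d=S'$, and $b$ is bounded and has a limit at
$+\infty$, then \eqref{frcp} holds exactly for the kernels \eqref{family}
(Proposition~\ref{prop-frcp}). Our first result gives the exact range of the
parameters for these kernels. It includes the values of $\lambda$ that the method
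of \cite{WX} does not reach (see \cite[Remark 2.5]{WX}). We make no claim about
other choices of $a$ and $d$.

\begin{theorem}\label{Th1}
Let $\lambda>0$ and $\alpha,\beta\in\mathbb C$. The kernel
$K_{\lambda,\alpha,\beta}$ defines a point process if and only if one of the
following holds:
\begin{itemize}
\item[(I)] $0\leqslant\alpha\leqslant1$, $\beta=-\alpha$ and $\lambda\leqslant1$;
\item[(II)] $\alpha=1$, $-1\leqslant\beta\leqslant0$ and
$\lambda(1+\sqrt{1+\beta})\leqslant1$.
\end{itemize}
The process is then unique and stationary.
\end{theorem}

For $0\leqslant\alpha\leqslant1$, let $\PP_\alpha$ be the process with kernel
$K_{1,\alpha,-\alpha}$. Thus $\PP_0=\Sine_2$ and $\PP_1=\Sine_1$. Put
\[
p=\lambda(1+\sqrt{\alpha+\beta}),\qquad q=\lambda(1-\sqrt{\alpha+\beta}).
\]
We shall see that (I) consists of the independent thinnings of the $\PP_\alpha$.
The processes in (II) are obtained from $\Sine_1$ by retaining its points
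independently, with probabilities that alternate between $p$ and $q$.

\begin{corollary}\label{Cor}
For every process in Theorem~\ref{Th1}, the normalized counting statistic
$(\#_L-\E\#_L)/\sqrt{\Var\#_L}$ converges in distribution to $N(0,1)$. The
variance is $o(L)$ if and only if \eqref{norm} holds, that is, if and only if the
process is $\Sine_4$ or some $\PP_\alpha$. The finite values of
$\lim_{L\to\infty}\pi^2\Var(\#_L)/\log L$ in this family form the set
$\{\frac12\}\cup[1,2]$, and the minimum is attained only by $\Sine_4$.
\end{corollary}

Our second result describes the fluctuations of $\PP_\alpha$. Let $\Pi_+$ and
$\Pi_-$ be the projections of $L^2(\R)$ onto positive and negative frequencies,
and let $H_f=\Pi_+f\Pi_-$ be the Hankel operator of $f$.

\begin{theorem}\label{Th2}
Let $0\leqslant\alpha\leqslant1$. The following hold under $\PP_\alpha$ as
$L\to+\infty$.
\begin{itemize}
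\item[(i)] Uniformly for complex $s$ near $0$,
\[
\frac{\log\E\, e^{s(\#_L-2L)}}{\log L}\longrightarrow\frac{s^2+t^2}{2\pi^2},
\qquad t=2\operatorname{arcsinh}\Big(\sqrt\alpha\,\sinh\frac s2\Big).
\]
In particular,
\[
\frac{\Var\#_L}{\log L}\to\frac{1+\alpha}{\pi^2},\qquad
\frac{c_4(\#_L)}{\log L}\to\frac{\alpha(1-\alpha)}{\pi^2}.
\]
\item[(ii)] For real $f\in C_c^\infty(\R)$, the variable $S_{f_L}-\E S_{f_L}$
converges in distribution, with all moments, to a variable $\xi_f$ with
\[
c_2(\xi_f)=2(1+\alpha)\|H_f\|_2^2,\qquad
c_4(\xi_f)=12\alpha(1-\alpha)\|H_f\|_4^4 .
\]
Its Laplace transform near $0$ is given by \eqref{limit}. If $0<\alpha<1$ and
$f\neq0$, then $\xi_f$ is not Gaussian.
\end{itemize}
\end{theorem}

The processes $\PP_\alpha$ satisfy all the hypotheses of \cite[Theorem 1.2]{WX}.
Hence those hypotheses do not imply a CLT of the second kind, even for a
stationary process with $a=S$ and $d=S'$. Moreover, the bound
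$c_n(\#_L)=O(\log L)$, $n\geqslant2$, which the argument of \cite{WX} gives in
this setting, cannot be improved for $n=4$.

Family (II) is essentially classical. Its endpoint $p=1$, $q=0$ is the decimation
theorem of Mehta and Dyson \cite{MD}, and the Pfaffian structure of alternate
eigenvalues is developed in \cite{FR,Ra}. The main content of Theorem~\ref{Th1}
is the existence of $\PP_\alpha$ for $0<\alpha<1$ and the exclusion of all other
parameters. We are not aware of an earlier appearance of these processes. They
have linear repulsion, so they differ from the Pandey--Mehta crossover \cite{PM}.
Their construction uses the formulas of de Bruijn \cite{dB}, Tracy and Widom
\cite{TW} and Rains \cite{Ra}. The additional step is a positivity statement,
Proposition~\ref{prop-pos}, which is related to the interlacing of two orthogonal
ensembles in the Dyson--Gunson theorem (see \cite{FR}). The relation between $s$
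and $t$ in Theorem~\ref{Th2} occurs in the work of Levitov, Lee and Lesovik
\cite{LLL} on charge noise across a barrier. Non-Gaussian limits of smooth
statistics were found for certain mesoscopic determinantal models by Johansson
and Lambert \cite{JL}, and for perturbed lattices by Mastrilli \cite{Ma}.

Section~\ref{sec2} proves Theorem~\ref{Th1}. Section~\ref{sec3} checks the
finite-rank relations and then proves Theorem~\ref{Th2} and Corollary~\ref{Cor}.

\section{Proof of Theorem \ref{Th1}}\label{sec2}

For a finite set $X=\{x_1,\dots,x_m\}$, let $K_X$ and $\K_X$ be the corresponding
$2m\times2m$ matrices. Let $C$ be the diagonal matrix that multiplies the
coordinates at $x_i$ by a number $c_i$. Expanding
$\Pf(I\otimes Z+C^{1/2}\K_XC^{1/2})$ and squaring gives
\begin{equation}\label{basic}
\Big(\sum_{Y\subset X}\Pf\K_Y\prod_{x_i\in Y}c_i\Big)^2=\det(I+K_XC).
\end{equation}

\subsection{Construction of the processes}
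We begin on a circle. Let $N$ be even. The antiperiodic exponentials $e^{ikx}$,
$k\in\frac{2\pi}N(\mathbb Z+\frac12)$, form an orthogonal basis of $L^2(0,N)$.
The operator $\eps$ with kernel $\eps(x-y)$ sends a function to the primitive
that takes opposite values at $0$ and $N$. So it multiplies $e^{ikx}$ by $1/(ik)$.

Let $V$ be the $N$-dimensional space of real functions with frequencies
$|k|<\pi$, and let $P$ be the orthogonal projection onto $V$. Then $P$ commutes
with $\eps$, and $\partial=d/dx$ is the inverse of $\eps$ on $V$. The kernels of
$P$ and $\eps P$ are $S_N(x-y)$ and $IS_N(x-y)$, where
\[
S_N(x)=\frac{\sin\pi x}{N\sin(\pi x/N)},\qquad IS_N(x)=\int_0^xS_N(u)\,du .
\]

For a basis $v_1,\dots,v_N$ of $V$, the function $\Delta(y)=\det[v_i(y_j)]$ is a
multiple of $\prod_{i<j}\sin(\pi(y_j-y_i)/N)$. We choose the basis so that
$\Delta>0$ on $W=\{0<y_1<\dots<y_N<N\}$. Up to normalization, $\Delta$ is the
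density of the circular orthogonal ensemble. For a real antisymmetric operator
$\eta$ put $\Omega(\eta)=\Pf[\langle\eta v_i,v_j\rangle]$, which depends only on
$P\eta P$. If $\eta$ has a bounded kernel, de Bruijn's formula \cite{dB},
\cite[(1.17)]{Ra} states that
\begin{equation}\label{debruijn}
\Omega(\eta)=\int_W\Delta(y)\Pf\big[\eta(y_j,y_i)\big]_{i,j=1}^N\,dy .
\end{equation}
In particular $\Omega(\eps)>0$, and
$\Omega(\eta)^2=\Omega(\eps)^2\det_V(\partial P\eta P)$.

We also need the identity
\begin{equation}\label{alt}
\Pf\big[\sgn(j-i)(u_iu_j-w_iw_j)\big]_{i,j=1}^N
=\frac12\sum_{\pm}\prod_{i=1}^N\big(u_i\pm(-1)^iw_i\big).
\end{equation}
To see it, use the expansion of the Pfaffian of a sum \cite[Lemma 4.2]{St} and
$\Pf[\sgn(j-i)]=1$. Both sides then equal the sum of
$\prod_{i\in Y}(-1)^iw_i\prod_{i\notin Y}u_i$ over the sets $Y$ of even size.

\begin{proposition}\label{prop-pos}
Let $0\leqslant\alpha\leqslant1$ and $\eta_\alpha=\alpha\eps+(1-\alpha)IS_N$. Then
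\[
\Pf\big[\eta_\alpha(x_j-x_i)\big]_{i,j=1}^N\geqslant0\qquad\text{for all }x\in W.
\]
\end{proposition}

\begin{proof}
The Pfaffian is positive at $\alpha=1$. By continuity, it suffices to show that
the matrix is invertible for $0<\alpha<1$. Put $\theta=\sqrt{1-\alpha}$ and
$\sigma(y)=\prod_j\sgn(y-x_j)$. Apply \eqref{alt} with $u_i=1$ and
$w_i=\theta\sigma(y_i)$. Since $\theta<1$, all the factors on the right are
positive, so \eqref{debruijn} gives $\Omega(\eps-\theta^2\sigma\eps\sigma)>0$.
Hence
\begin{equation}\label{inv}
P(\eps-\theta^2\sigma\eps\sigma)P\ \text{ is invertible on }V .
\end{equation}

Let $(c_j)$ be a real null vector of the matrix, and set
\[
u=\sum_jc_j\,\eps(\cdot-x_j),\qquad h=\sum_jc_jS_N(\cdot-x_j),\qquad
v=\sum_jc_j\,\eta_\alpha(\cdot-x_j).
\]
Then $h\in V$, $Pu=\eps h$ and $v=\alpha u+\theta^2\eps h$. In particular
$Pv=\eps h$.

The value $v(x_j)=0$ is the mean of the one-sided limits of $v$ at $x_j$.
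Therefore $\sigma v$ extends continuously across each $x_j$. It takes opposite
values at $0$ and $N$, because $N$ is even. Between the points its derivative is
$\theta^2\sigma h$. It follows that $\sigma v=\theta^2\eps\sigma h$, that is,
\[
v=\theta^2\sigma\eps\sigma h\quad\text{almost everywhere}.
\]
Applying $P$ and using \eqref{inv}, we get $h=0$. Then $v=0$, so $u=0$, and all
the $c_j$ vanish.
\end{proof}

The next lemma is a variant of the computation in \cite{TW,Ra}.

\begin{lemma}\label{lem-gen}
Let $\eta$ be a bounded real antisymmetric kernel on $(0,N)^2$, continuous off
the diagonal, and let
\[
K^\eta(x,y)=\begin{pmatrix}S_N(x-y)&S_N'(x-y)\\
IS_N(x-y)-\eta(x,y)&S_N(x-y)\end{pmatrix}.
\]
For real $\phi\in C[0,N]$,
\begin{equation}\label{gen}
\sum_{k\geqslant0}\frac1{k!}\int\Pf\big[ZK^\eta(x_i,x_j)\big]_{i,j=1}^k
\prod_{i=1}^k\phi(x_i)\,dx_i
=\frac{\Omega(\eps+\phi\eps+\eps\phi+\phi\eta\phi)}{\Omega(\eps)} .
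\end{equation}
\end{lemma}

\begin{proof}
Let $X=\{x_1,\dots,x_m\}$, and let $R:V\to\R^m$ be evaluation on $X$. After
reordering the coordinates,
\[
K^\eta_X=\begin{pmatrix}R\\R\eps\end{pmatrix}
\begin{pmatrix}R^*&\partial R^*\end{pmatrix}-\mathcal N,\qquad
\mathcal N=\begin{pmatrix}0&0\\ \eta_X&0\end{pmatrix}.
\]
The matrix $I-\mathcal NC$ has determinant $1$ and inverse $I+\mathcal NC$. Hence
\[
\det(I+K_X^\eta C)=\det\nolimits_V(\partial G),\qquad
G=\eps+R^*CR\,\eps+\eps\,R^*CR+R^*C\eta_XCR .
\]
So the sum in \eqref{basic} and $\Omega(G)/\Omega(\eps)$ are polynomials in
$(c_i)$ with the same square and the same constant term $1$. They are therefore
equal, and have degree at most $N$. Take the $x_i$ equally spaced and
$c_i=N\phi(x_i)/m$. As $m\to\infty$, the resulting Riemann sums give \eqref{gen}.
\end{proof}

\begin{proposition}\label{prop-exist}
Under \textup{(I)} or \textup{(II)}, the kernel $K_{\lambda,\alpha,\beta}$ defines
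a unique point process, and this process is stationary. Under \textup{(I)} it is
the independent thinning of $\PP_\alpha$ with retention probability $\lambda$.
Under \textup{(II)} it is obtained from $\Sine_1$ by retaining consecutive points
independently with probabilities $\dots,p,q,p,q,\dots$, where a fair coin chooses
between the two possible assignments.
\end{proposition}

\begin{proof}
We have $\eta_\alpha P=P\eta_\alpha=\eps P$. By Proposition~\ref{prop-pos} and
\eqref{debruijn},
\[
\Omega(\eps)^{-1}\Delta(x)\Pf\big[\eta_\alpha(x_j-x_i)\big]
\]
is thus a probability density on $W$. For $\eta=\eta_\alpha$, the right side of
\eqref{gen} equals $\Omega\big((1+\phi)\eta_\alpha(1+\phi)\big)/\Omega(\eps)$,
which is the mean of $\prod_i(1+\phi(x_i))$ under this density. So this process
has kernel $K^{\eta_\alpha}$, whose lower left entry is $\alpha(IS_N-\eps)$.
Independent thinning multiplies the kernel by $\lambda$.

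Under (II), take $\eta=-\beta\eps$ and replace $\phi$ by $\lambda\phi$. The
operator on the right of \eqref{gen} then has kernel
\[
\eps(x-y)\Big[\big(1+\lambda\phi(x)\big)\big(1+\lambda\phi(y)\big)
-(1+\beta)\lambda^2\phi(x)\phi(y)\Big].
\]
By \eqref{debruijn} and \eqref{alt}, the right side of \eqref{gen} is the mean,
under the circular orthogonal ensemble, of
\[
\frac12\prod_{i\text{ odd}}\big(1+p\phi(y_i)\big)\prod_{i\text{ even}}\big(1+q\phi(y_i)\big)
+\frac12\prod_{i\text{ odd}}\big(1+q\phi(y_i)\big)\prod_{i\text{ even}}\big(1+p\phi(y_i)\big).
\]
Here $0\leqslant q\leqslant p\leqslant1$. So $\lambda K^{-\beta\eps}$ is the kernel
of the alternating thinning of that ensemble.

Now translate $(0,N)$ to $(-N/2,N/2)$ and let $N\to\infty$. In both cases the
kernels converge locally uniformly to $K_{\lambda,\alpha,\beta}$. On a bounded
interval, Hadamard's inequality gives $|\rho_k|\leqslant(Mk)^{k/2}$, with $M$
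independent of $k$ and of large $N$. Dominated convergence therefore applies to
the inclusion--exclusion series for the Janossy densities on that interval. Thus
the processes converge locally in total variation to a process with kernel
$K_{\lambda,\alpha,\beta}$. The same series shows that the kernel determines the
process, which gives stationarity. The descriptions by thinning pass to the
limit, since on an interval they involve only the points of that interval.
\end{proof}

\subsection{Obstructions to positivity}
Suppose now that $K_{\lambda,\alpha,\beta}$ defines a point process. In this
subsection $K=K_{1,\alpha,\beta}$, and
\[
\rho(X)=\Pf\K_X,\qquad b=\alpha IS+\beta\eps,\qquad\gamma=\alpha+\beta .
\]
By continuity, $\rho(X)\geqslant0$ for every finite set $X$. We have
\begin{equation}\label{rho2}
\rho(\{0,x\})=1-S(x)^2+b(x)S'(x)
=-\frac{\beta\pi^2}6x+\frac{(1-\alpha)\pi^2}3x^2+O(x^3)
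\end{equation}
as $x\downarrow0$. Hence $\alpha,\beta$ are real and $\beta\leqslant0$. We shall
use that, as $|x|\to\infty$,
\begin{equation}\label{tails}
S'(x)=\frac{\cos\pi x}{x}+O(x^{-2}),\qquad
b(x)=\gamma\eps(x)-\frac{\alpha\cos\pi x}{\pi^2x}+O(x^{-2}).
\end{equation}
The first obstruction comes from the integer lattice.

\begin{lemma}\label{lem-lattice}
We have $\alpha\leqslant1$.
\end{lemma}

\begin{proof}
Let $X=\{1,\dots,m\}$ and $F_m(z)=\sum_{Y\subset X}\rho(Y)z^{m-|Y|}$. This is a
monic polynomial of degree $m$ with nonnegative coefficients, so
\begin{equation}\label{growth}
F_m(z_2)/F_m(z_1)\leqslant(z_2/z_1)^m\qquad(0<z_1<z_2).
\end{equation}
Since $S(i-j)=\delta_{ij}$, formula \eqref{basic} gives
\[
F_m(z)^2=\det\big((1+z)^2-\mathsf D_m\mathsf B_m\big),\qquad
\mathsf D_m=[S'(i-j)],\quad \mathsf B_m=[b(i-j)].
\]
On $(-\pi,\pi)$, the sequences $S'(n)$, $(IS-\eps)(n)$ and $\eps(n)$ have Fourier
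series $ik$, $\frac1{ik}-\frac1{2i}\cot\frac k2$ and $\frac1{2i}\cot\frac k2$,
the last in the sense of Abel. Hence
\[
\sum_{l\in\mathbb Z}S'(i-l)b(l-j)=\frac1{2\pi}\int_{-\pi}^\pi\psi(k)e^{ik(i-j)}dk,
\qquad\psi(k)=\alpha+\beta\,\frac k2\cot\frac k2\in[\gamma,\alpha].
\]
Let $\mathsf T_m$ be the Hermitian $m\times m$ Toeplitz matrix with these entries.
Then $\mathsf T_m-\mathsf D_m\mathsf B_m$ is the same sum restricted to
$l\notin X$. In that sum, split $b$ into $\gamma\eps$ and $b-\gamma\eps$. The first
part is bounded and independent of $j$, so it has rank at most one and norm
$O(m)$. By \eqref{tails}, the second part is a product of two matrices of
Hilbert--Schmidt norm $O(\sqrt{\log m})$. Consequently
\[
h_m(\zeta)=\frac{\det(\zeta-\mathsf D_m\mathsf B_m)}{\det(\zeta-\mathsf T_m)}
\]
is analytic on the Riemann sphere minus $[\gamma,\alpha]$, and
$\log|h_m|\leqslant O(\log m)$ on compact subsets. Also $h_m(\infty)=1$. By the
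two-constants theorem, every nondegenerate compact interval in $(\alpha,\infty)$
contains points $\zeta_m$ with $\big|\log|h_m(\zeta_m)|\big|=O(\log m)$.

Suppose that $\alpha>1$, and put $z_0=\sqrt\alpha-1>0$. By Szeg\H o's theorem,
\[
\frac1m\log\det\big((1+z)^2-\mathsf T_m\big)\longrightarrow
\Phi(z)=\frac1{2\pi}\int_{-\pi}^\pi\log\big((1+z)^2-\psi(k)\big)dk
\]
locally uniformly for $z>z_0$. So every nondegenerate compact interval in
$(z_0,\infty)$ contains points $z_m$ with
$\frac2m\log F_m(z_m)-\Phi(z_m)\to0$. Apply \eqref{growth} to such points in two
disjoint intervals, and then shrink the intervals. This gives
$\Phi(z_2)-\Phi(z_1)\leqslant2\log(z_2/z_1)$ for $z_0<z_1<z_2$, so
$\Phi'\leqslant2/z_0$. But $0\leqslant\alpha-\psi(k)=O(\pi-|k|)$, which forces
$\Phi'(z)\to+\infty$ as $z\downarrow z_0$. This is a contradiction.
\end{proof}

The second obstruction comes from a long chain of distant copies of one cluster.
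Let $X=\{x_1,\dots,x_r\}$ satisfy $\rho(X)>0$. Put $e=(1,0,\dots,1,0)^T\in\R^{2r}$
and $v=\K_X^{-1}e=(u_1,w_1,\dots,u_r,w_r)^T$, and define
\[
\Theta(X)=\Big|\sum_l\Big(w_l+\frac{iu_l}\pi\Big)e^{i\pi x_l}\Big|^2
-\frac{1-\alpha}{\pi^2}\Big|\sum_lu_le^{i\pi x_l}\Big|^2 .
\]

\begin{lemma}\label{lem-chain}
We have $\gamma\,\Theta(X)\geqslant0$.
\end{lemma}

\begin{proof}
Let $R$ be a large even integer, and let $M$ be the matrix $\K$ of the set
$\bigcup_{j=1}^n(X+jR)$. Define $n\times n$ matrices by $E_{ij}=\eps(i-j)$ and
$H_{ij}=1/(i-j)$, with $H_{ii}=0$. Then $\|E\|\leqslant n$, and
$\|H\|\leqslant\pi$ by Hilbert's inequality. Put $U=I_n\otimes e$. By
\eqref{tails},
\[
M=M_0+\gamma\,UEU^T,\qquad M_0=I_n\otimes\K_X-R^{-1}H\otimes\Gamma+O(R^{-2}),
\]
where $\Gamma$ is the symmetric matrix with blocks
\[
\Gamma_{ll'}=\begin{pmatrix}
\alpha\pi^{-2}\cos\pi(x_l-x_{l'})&-\pi^{-1}\sin\pi(x_l-x_{l'})\\
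\pi^{-1}\sin\pi(x_l-x_{l'})&\cos\pi(x_l-x_{l'})\end{pmatrix}.
\]
The error term is in operator norm and is uniform in $n$, because its $(i,j)$
block is $O(R^{-2}(i-j)^{-2})$ for $i\neq j$ and vanishes for $i=j$.

For large $R$, the segment from $I_n\otimes\K_X$ to $M_0$ consists of invertible
real antisymmetric matrices. Hence $\Pf M_0>0$. We have $e^T\K_X^{-1}e=0$,
$e^T\K_X^{-1}=-v^T$ and $v^T\Gamma v=\Theta(X)$. The Neumann series therefore
gives
\[
U^TM_0^{-1}U=-R^{-1}\Theta(X)H+O(R^{-2}).
\]
The real polynomial $F(z)=\Pf(M_0+z\gamma UEU^T)/\Pf M_0$ satisfies $F(0)=1$,
$F(1)\geqslant0$ and
\begin{equation}\label{F2}
F(z)^2=\det(I+zG_R),\qquad
G_R=\gamma EU^TM_0^{-1}U=-\frac{\gamma\Theta(X)}{R}EH+O\Big(\frac n{R^2}\Big).
\end{equation}

We now take $n=\lfloor2\tau R\rfloor$, with $\tau>0$ fixed, and let $R\to\infty$.
Write $\ell_k=\sum_{j=1}^k1/j$, with $\ell_0=\ell_{-1}=0$. Then
\[
(EH)_{ij}=\tfrac12\big(\ell_{|i-j|}+\ell_{|i-j|-1}-\ell_{j-1}-\ell_{n-j}\big).
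\]
Identify $\R^n$ with the step functions on $n$ equal subintervals of $(-1,1)$.
By dominated convergence, $-\frac2nEH$ converges in Hilbert--Schmidt norm to the
operator $G$ on $L^2(-1,1)$ with kernel
\[
G(x,y)=-\log|x-y|+\tfrac12\log(1-y^2).
\]
Thus $G_R\to\tau\gamma\Theta(X)G$ in operator norm.

The operator $G$ preserves parity. On odd functions it acts by the strictly
positive symmetric kernel $\log\frac{x+y}{|x-y|}$ on $(0,1)^2$. By the
Perron--Frobenius--Jentzsch theorem, this part has a simple eigenvalue $\mu>0$,
and all its other eigenvalues have smaller modulus. Next,
$G=-\mathcal E\mathcal H$, where $\mathcal E$ and $\mathcal H$ have kernels
$\eps(x-y)$ and $\mathrm{p.v.}\,1/(x-y)$. Both are bounded and antisymmetric, and
both reverse parity. So the even part of $G$ is the transpose of the even part of
$-\mathcal H\mathcal E$. The latter has the same nonzero eigenvalues, with
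algebraic multiplicities, as the odd part of $-\mathcal E\mathcal H$. Hence $\mu$
is an eigenvalue of $G$ of algebraic multiplicity two, and the rest of the
spectrum lies in a smaller disc.

Suppose that $\gamma\Theta(X)<0$. Choose $\tau$ so that
$\nu=\tau|\gamma\Theta(X)|\mu>1$, while the rest of the spectrum of
$\tau\gamma\Theta(X)G$ lies in the open unit disc. By \eqref{F2}, for large $R$
the polynomial $F^2$ has exactly two zeros in the closed unit disc, counted with
multiplicity, and they are close to $1/\nu$. So $F$ has exactly one zero there.
This zero is simple, it is real because $F$ is real, and it lies in $(0,1)$.
Hence $F(1)<0$, a contradiction.
\end{proof}

\noindent\textbf{The proof of Theorem \ref{Th1}.}
Sufficiency, uniqueness and stationarity are in Proposition~\ref{prop-exist}. For
necessity, we already know that $\alpha\leqslant1$ and $\beta\leqslant0$. For a
single point, $v=(0,1)^T$ and $\Theta=1$. So $\gamma\geqslant0$ by
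Lemma~\ref{lem-chain}.

Suppose that $\alpha<1$, and take $X=\{-\delta/2,\delta/2\}$ with $\delta>0$
small. Then $\rho(X)>0$ by \eqref{rho2}. With $b,S,S'$ evaluated at $\delta$,
\[
\K_X=\begin{pmatrix}0&1&-b&S\\-1&0&-S&S'\\ b&S&0&1\\-S&-S'&-1&0\end{pmatrix},
\qquad
v=\frac1{\rho(X)}\begin{pmatrix}S'\\1-S\\-S'\\1-S\end{pmatrix}.
\]
It follows that
\begin{align*}
\rho(X)^2\Theta(X)
&=4\Big((1-S)\cos\frac{\pi\delta}2+\frac{S'}\pi\sin\frac{\pi\delta}2\Big)^2
-4(1-\alpha)\Big(\frac{S'}\pi\sin\frac{\pi\delta}2\Big)^2\\
&=-\frac{(1-\alpha)\pi^4}9\,\delta^4+O(\delta^6).
\end{align*}
This is negative for small $\delta$, so Lemma~\ref{lem-chain} gives $\gamma=0$.
Thus $(\alpha,\beta)$ is as in (I) or (II).

It remains to prove that $p=\lambda(1+\sqrt\gamma)\leqslant1$. Suppose that $p>1$,
and thin the process with retention probability $1/p$. The result has kernel
$K_{\lambda/p,\alpha,\beta}$, so it is the process described in
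Proposition~\ref{prop-exist}.

If $\gamma=0$, it is $\PP_\alpha$. By \eqref{rho2}, the number variance of
$\PP_\alpha$ is a convex combination of those of $\Sine_2$ and $\Sine_1$, so it is
$O(\log L)$ \cite{CL}. But the thinning alone contributes
$2\lambda Lp^{-1}(1-p^{-1})$ to the variance, a contradiction.

If $\gamma>0$, the thinned process contains every second point of $\Sine_1$, and
these points form a copy of $\Sine_4$. So it has no point in $I_L$ with
probability at most $e^{-cL^2}$, for some $c>0$ and large $L$ \cite{VV}. By
Jensen's inequality, the same probability is at least $(1-1/p)^{2\lambda L}$.
This contradiction completes the proof.\hfill$\Box$

\section{Limit theorems for the processes $\PP_\alpha$}\label{sec3}

\subsection{The finite-rank relations}

\begin{proposition}\label{prop-frcp}
Let $a=S$ and $d=S'$. Let $b$ be odd, measurable and bounded, with a limit at
$+\infty$. Then \eqref{frcp} holds if and only if $b=\alpha IS+\beta\eps$ almost
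everywhere.
\end{proposition}

\begin{proof}
Let $b=\alpha IS+\beta\eps$. As in \cite[Proposition 3.1]{WX}, we integrate by
parts. The two operators in \eqref{frcp} have the kernels
\[
-\Big[\alpha IS(x-z)IS(z-y)+\beta IS(x-z)\eps(z-y)
+\beta\eps(x-z)IS(z-y)\Big]_{z=-L}^{L}
\]
and $-\big[S(x-z)b(z-y)\big]_{z=-L}^L$. Their ranks are at most $6$ and $2$.

Conversely, assume \eqref{frcp} and put $g=b-\alpha IS-\beta\eps$. The operator
$D_L$ is injective. Indeed, if $D_Lh=0$, then the entire function $S'*h$ vanishes
identically, so the entire function $\widehat h$ vanishes on $(-\pi,\pi)$. By the
first part, convolution by $g$ therefore has rank bounded in $L$ on $L^2(I_L)$.
So for $h\in C_c^\infty(\R)$ the translates of $g*h$ span a finite-dimensional
space, and $g*h$ is an exponential polynomial. It is bounded on $\R$ and has a
limit at $+\infty$, so it is constant. Hence $g$ is almost everywhere constant,
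and it vanishes because it is odd.
\end{proof}

The operators $A_L$ and $D_L$ of $\PP_\alpha$ are those of $\Sine_1$. The operator
$B_L$ and the two operators in \eqref{frcp} are $\alpha$ times those of $\Sine_1$.
The number variance has order $\log L$. So the hypotheses of
\cite[Theorem 1.2]{WX}, verified for $\Sine_1$ in \cite[Section 3.2]{WX}, also
hold for $\PP_\alpha$.

\subsection{The Laplace transform}
From now on, $P$ is the projection of $L^2(\R)$ onto the frequencies
$[-\pi,\pi]$, and $Q=I-P$. Let $D$ and $J$ be the Fourier multipliers
$ik\,\chi_{\{|k|\leqslant\pi\}}$ and $(ik)^{-1}\chi_{\{|k|>\pi\}}$. Their kernels
are $S'$ and $\eps-IS$. The kernel of $\PP_\alpha$ is thus the bounded operator
\[
K=\begin{pmatrix}P&D\\-\alpha J&P\end{pmatrix}.
\]
For a bounded real function $f$ with compact support, put $\phi=e^{sf}-1$ and
\begin{gather*}
T=I+P\phi P,\qquad Y=Q\phi PT^{-1},\qquad Y'=T^{-1}P\phi Q,\\
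\omega(\phi)^2=\iint\frac{|\phi(x)-\phi(y)|^2}{(1+|x-y|)^4}\,dx\,dy .
\end{gather*}
Note that $Y'=Y^*$ when $s$ is real, and that
\begin{equation}\label{TT}
\det(T)^2\det(I+\alpha Y'Y)=\det(T^2+\alpha P\phi Q\phi P).
\end{equation}

\begin{proposition}\label{prop-laplace}
There is an absolute constant $c>0$ such that, for $s\in\mathbb C$ with
$|s|\sup|f|\leqslant c$,
\[
\log\E_{\PP_\alpha}e^{sS_f}=\log\det T+\tfrac12\log\det(I+\alpha Y'Y)
+O\big(\omega(\phi)\,\|[P,\phi]\|_2\big).
\]
The implied constant is absolute.
\end{proposition}

\begin{proof}
The cumulant formula \cite[Proposition 2.2]{WX} states that
\[
2\log\E e^{sS_f}=\sum_{k\geqslant1}\frac{(-1)^{k-1}}k
\int\Tr\big(K(x_1,x_2)\cdots K(x_k,x_1)\big)\prod_{i=1}^k\phi(x_i)\,dx_i .
\]
This is the series for $\log\det(I+K\phi)$. On a bounded interval containing the
support of $f$, the operators $P$ and $D$ are trace class and $J$ is
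Hilbert--Schmidt. Every word in a diagonal block of $(K\phi)^k$ contains $P$ or
$D$. So, for small $c$, the series converges and is continuous in $J$ for the
operator norm. We may therefore approximate $J$ on this interval by finite-rank
operators and take a Schur complement. With $R=\phi(I+P\phi)^{-1}$ this gives
\[
\big(\E e^{sS_f}\big)^2=\det(I+P\phi)^2\det(I+\alpha DRJR).
\]
Now $D=PDP$, $J=QJQ$, $PRQ=Y'$ and $QRP=Y$. Hence
\[
\big(\E e^{sS_f}\big)^2=\det(T)^2\det(I+\alpha Y'JYD).
\]

It remains to replace $JYD$ by $Y$. Fix $m\in C_c^\infty(\R)$ equal to $1$ on
$[-\pi,\pi]$, and let $M_0$, $M_1$ be the Fourier multipliers $m(k)$, $ik\,m(k)$.
Then $YD=YM_1$, $JM_1=QM_0$ and $YM_0=Y$, so
\[
JYD-Y=J[Y,M_1]+[M_0,Y].
\]
The $M_j$ commute with $P$ and $Q$, and they are convolutions with Schwartz
functions. Therefore $\|[M_j,Y]\|_2=O(\|[M_j,\phi]\|_2)=O(\omega(\phi))$. Since
$\|Y'\|_2=O(\|[P,\phi]\|_2)$, we obtain
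\[
\|Y'JYD-Y'Y\|_1=O\big(\omega(\phi)\|[P,\phi]\|_2\big).
\]
For small $c$ both operators have norm at most $\frac12$. On such operators
$\log\det(I+\cdot)$ is $2$-Lipschitz for the trace norm, and the proposition
follows.
\end{proof}

\subsection{CLT for the counting statistic}

\leavevmode\par
\noindent\textbf{The proof of Theorem \ref{Th2}(i).}
Take $f=\chi_{I_L}$, and put $w=e^s-1$ and $A=P\chi_{I_L}P$. Then
$\omega(\phi)=O(1)$ and $\|[P,\phi]\|_2^2=O(\log L)$. By
Proposition~\ref{prop-laplace} and \eqref{TT},
\[
2\log\E e^{s\#_L}=\log\det\big((I+wA)^2+\alpha w^2(A-A^2)\big)+O(\sqrt{\log L}).
\]
The definition of $t$ says that $\cosh t-1=\alpha(\cosh s-1)$. Hence
\[
(1+wx)^2+\alpha w^2(x-x^2)=\big(1+(e^{s+t}-1)x\big)\big(1+(e^{s-t}-1)x\big),
\]
since the two quadratics agree at $0$ and $1$ and have the same derivative at $0$.
We now use the classical asymptotics \cite{LW,BW}
\[
\log\det\big(I+(e^\zeta-1)A\big)=2L\zeta+\Big(\frac{\zeta^2}{2\pi^2}+o(1)\Big)\log L,
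\]
which hold uniformly for complex $\zeta$ near $0$. Taking $\zeta=s\pm t$ gives the
stated limit. Cauchy's formula gives the cumulants, since
\[
t^2=\alpha s^2+\tfrac1{12}\alpha(1-\alpha)s^4+O(s^6).
\]
This proves (i).\hfill$\Box$

\medskip
\noindent\textbf{The proof of Corollary \ref{Cor}.}
Put $\kappa=p(1-p)+q(1-q)$. Since $0\leqslant q\leqslant p\leqslant1$ and $p>0$, we
have $\kappa=0$ exactly when $p=1$ and $q\in\{0,1\}$. This is condition
\eqref{norm}. By Theorem~\ref{Th1}, the process is then $\Sine_4$ or some
$\PP_\alpha$. For $\Sine_4$, the CLT and the asymptotics
$\Var\#_L\sim\frac1{2\pi^2}\log L$ are in \cite{CL,WX}. For $\PP_\alpha$,
Theorem~\ref{Th2}(i) gives the variance and the bound $c_n(\#_L)=O(\log L)$ for
$n\geqslant2$, and hence the CLT.

Let $\kappa>0$, and use Proposition~\ref{prop-exist}. Given the unthinned
configuration and the coin, $\#_L$ is a sum of independent Bernoulli variables.
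If $n_L$ is the unthinned count, the conditional mean is $\lambda n_L+O(1)$ and
the conditional variance is $\kappa n_L/2+O(1)$. We have $\E n_L=2L$ and
$\Var n_L=O(\log L)$. So $\Var\#_L\sim\kappa L$, and the CLT follows from the one
for independent summands.\hfill$\Box$

\subsection{Non-Gaussian limits for smooth functions}

\leavevmode\par
\noindent\textbf{The proof of Theorem \ref{Th2}(ii).}
Let $s$ be real and small, and apply Proposition~\ref{prop-laplace} to $f_L$. For
$\phi=e^{sf_L}-1$ we have $\omega(\phi)^2=O(1/L)$ and $\|[P,\phi]\|_2=O(1)$, so
the error term tends to $0$. Kac's form of the strong Szeg\H o theorem \cite{Kac}
states that
\begin{equation}\label{kac}
\log\det\big(I+P(e^{sf_L}-1)P\big)-sL\int f\longrightarrow s^2\|H_f\|_2^2 .
\end{equation}

To treat the second determinant, conjugate by the unitary dilation by $L$. Then
$\phi=e^{sf}-1$ is fixed, and $P$ projects onto the frequencies $[-\pi L,\pi L]$.
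Write $Y=Y_++Y_-$, where $Y_\pm$ takes values in the frequencies $\pm k>\pi L$.
Let $U$ be multiplication by $e^{i\pi Lx}$, and let $\Pi^L$ be the projection onto
the frequencies $[-2\pi L,0]$. Then
\[
U^*Y_+U=\Pi_+\phi\,\Pi^L(I+\Pi^L\phi\,\Pi^L)^{-1}\longrightarrow
\mathcal Y_s:=\Pi_+\phi\,\Pi_-(I+\Pi_-\phi\,\Pi_-)^{-1}.
\]
The convergence holds in Hilbert--Schmidt norm, because $\Pi_+\phi\,\Pi_-$ is
Hilbert--Schmidt and $\Pi^L\to\Pi_-$ strongly. By complex conjugation,
$UY_-U^*\to\overline{\mathcal Y_s}$. Since $U^{*2}\to0$ weakly,
\[
\|Y_+Y_-^*\|_1=\big\|\mathcal Y_s\,U^{*2}\,\overline{\mathcal Y_s}^{\,*}\big\|_1+o(1)
\longrightarrow0 .
\]
The operators $Y_+Y_+^*$ and $Y_-Y_-^*$ act on orthogonal subspaces. Therefore
\[
\tfrac12\log\det(I+\alpha Y^*Y)=\tfrac12\log\det(I+\alpha YY^*)\longrightarrow
\Psi_\alpha(s):=\log\det(I+\alpha\mathcal Y_s^*\mathcal Y_s).
\]
The Laplace transforms of $S_{f_L}-\E S_{f_L}$ thus converge on a real
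neighbourhood of $0$. This gives convergence in distribution and of all moments
to a variable $\xi_f$ with
\begin{equation}\label{limit}
\E e^{s\xi_f}=e^{s^2\|H_f\|_2^2}\,\det(I+\alpha\mathcal Y_s^*\mathcal Y_s).
\end{equation}

For $\alpha=1$, the right side of \eqref{TT} is the determinant in \eqref{kac}
with $2s$ in place of $s$. Hence $\Psi_1(s)=s^2\|H_f\|_2^2$. Moreover,
$\mathcal Y_s=sH_f+O(s^2)$ in Hilbert--Schmidt norm, and
\[
\log(1+\alpha x)-\alpha\log(1+x)=\tfrac12\alpha(1-\alpha)x^2+O(x^3).
\]
Applying this expansion to $\Psi_\alpha-\alpha\Psi_1$, we obtain
\[
\log\E e^{s\xi_f}=(1+\alpha)\|H_f\|_2^2\,s^2
+\tfrac12\alpha(1-\alpha)\|H_f\|_4^4\,s^4+O(s^5).
\]
This gives the stated cumulants. Finally, with
$\widehat f(k)=\int f(x)e^{-ikx}dx$,
\[
\|H_f\|_2^2=\frac1{4\pi^2}\int_0^\infty k|\widehat f(k)|^2dk ,
\]
which is positive for real $f\neq0$. So $c_4(\xi_f)>0$ when $0<\alpha<1$, and
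$\xi_f$ is not Gaussian.\hfill$\Box$

\end{document}
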